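# Implicit gradients from projections alone for nonconvex optimization with variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimization subject to a parametric variational inequality (VI). Kaushik and Jin proved an $O(1/K)$ rate for iterative differentiation when the VI is strongly monotone and its projection step has Lipschitz Jacobians. We give rates that need no smoothness of the projection and never differentiate it. For a strongly monotone, possibly nonsymmetric VI on a moving set, a randomized scheme finds a $(\delta,\varepsilon)$-Goldstein stationary point of the true objective with $\tilde O(\delta^{-1}\varepsilon^{-3})$ projections. This count is logarithmic in the outer dimension and independent of the inner one. The same gradient estimator recovers the $O(1/K)$ rate on smooth problems. For a fixed convex set, a deterministic method keeps the $O(1/K)$ rate for a form of C-stationarity, even without monotonicity. We prove a matching lower bound for this last result, valid for randomized algorithms.

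## I. Introduction

Constrained meta-learning, toll setting and incentive design all optimize a loss that depends on an equilibrium. First-order methods need the derivative of the equilibrium with respect to the design variable, called the implicit gradient. Iterative differentiation (ITD) estimates it by differentiating a fixed-point iteration [2].

Kaushik and Jin [1, Theorem 15] extended ITD to VI constraints. They bound the squared gradient by $O(1/K)$, plus an error that decays geometrically in the number of inner steps. Their proof assumes that the projection step has Lipschitz Jacobians. This typically fails where the active set changes. For example, the VI with map $y-x$ on $[0,1]$ has the nondifferentiable solution $\min\{1,\max\{0,x\}\}$.

Several approaches allow such kinks. Nonsmooth ITD uses generalized Jacobians of the projection [3], and the method of [4] differentiates a smoothed projection. Zeroth-order methods use only solutions of the VI [5], [6], but pay for the outer dimension $m$. The bound of [6] is $O(m^{3/2}\delta^{-1}\varepsilon^{-4})$ for small $\delta$, and the general method of [7] gives $O(m\delta^{-1}\varepsilon^{-3})$. Dimension-free first-order rates are known under additional assumptions when the inner level is a minimization problem [8], [9]. Those methods perturb the inner objective, which a nonsymmetric VI does not have.

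Penalty methods [10] need less regularity. For bilevel programs their rates are usually stated for a penalized or relaxed problem; see [11] and its references. For complementarity constraints, a gap penalty is known to lead to C-stationary points [12], and complexity bounds for approximate C- and M-stationarity appear in [13].

## II. Problem Formulation

Let $N_Y$ denote the normal cone of a convex set $Y$. We consider
$$
\underset{x\in X,\;y}{\text{minimize}}\ f(y,x)\qquad\text{subject to}\qquad 0\in F(y,x)+N_{Y(x)}(y), \tag{P}
$$
with $x\in\mathbb R^m$ and $y\in\mathbb R^n$. When the VI has a unique solution $y^*(x)$, we write $\Phi(x)=f(y^*(x),x)$.

**Contribution.**

*(1)* We show that ITD can be run through a black-box nonsmooth projection. After a small noise is added to each inner step, finite differences give an almost unbiased gradient (Theorem 6). This removes the polynomial factor in $m$ from the rates of [5]–[7], at the price of vector–Jacobian products with $F$. It also recovers the rate of [1] in the smooth case (Theorem 8).

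*(2)* For an arbitrary fixed convex set, we prove an $O(1/K)$ rate with no constraint qualification and no monotonicity (Theorem 11). The iteration is a classical penalty method. What we add is a certificate for (P) itself.

*(3)* We prove that the bound in (2) is optimal in both tolerances and in the monotonicity modulus, already for linear $f$ and affine $F$ (Theorem 13).

To our knowledge, (1) is the first bound of its kind for nonsymmetric VIs, and (3) is the first tight bound on the number of projections for (P).

**Notation.** Norms are Euclidean or spectral. The symbol $\nabla$ denotes a gradient or a Jacobian. We write $\mathcal P_X$ for projection onto $X$, and $P(u,x)=\mathcal P_{Y(x)}(u)$. The numbers $\delta,\varepsilon>0$ are tolerances.

**Assumption 1.**

(a) $X$ is closed and convex. An open convex set $X^+$ contains all points within distance $\delta$ of $X$.

(b) For $x\in X^+$, the set $Y(x)$ is a nonempty closed convex subset of a compact convex set $\bar Y$ of diameter $D$.

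(c) $f$ and $F$ are $C^1$ near $\bar Y\times X^+$. On this set, $\|\nabla f\|\le M$ and $\|\nabla F\|\le1$, while $\nabla f$ is $\ell$-Lipschitz and $\nabla F$ is $\rho$-Lipschitz.

(d) $\sup f-\inf f\le\Delta$ on $\bar Y\times X$.

The bound on $\nabla F$ is a normalization, since scaling $F$ does not change the VI.

**Assumption 2.** For some $\mu\in(0,1)$, we have $\langle d,\nabla_yF\,d\rangle\ge\mu\|d\|^2$ on $\bar Y\times X^+$ for all $d$.

Set $\mathcal T(y,x)=y-\mu F(y,x)$ and $q=\sqrt{1-\mu^2}$. Then $\|\nabla_y\mathcal T\|\le q$ and $\|\nabla_x\mathcal T\|\le\mu$. The solution $y^*(x)$ is the fixed point of $y\mapsto P(\mathcal T(y,x),x)$, which is the map iterated in [1].

**Assumption 3.** An open convex set $\mathcal U$ contains all points within distance 1 of the range of $\mathcal T$. For each $u\in\mathcal U$, the map $P(u,\cdot)$ is $L_Y$-Lipschitz.

Every fixed convex set satisfies this with $L_Y=0$. For $C^2$ constraints that are convex in $y$, the Mangasarian–Fromovitz and constant rank conditions make $P$ Lipschitz on compact sets [14]. Strict complementarity is not needed.

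Under Assumptions 1–3, $y^*$ is $\Lambda$-Lipschitz and $\Phi$ is $G$-Lipschitz, where
$$
\Lambda=\frac{L_Y+\mu}{1-q},\qquad G=M(1+\Lambda).
$$

## III. Estimation of Implicit Gradient

In this section we build the gradient estimator and bound its bias. Assumptions 1–3 are in force. Define
$$
\psi(u,x)=\max_{y\in Y(x)}\big\{\langle u,y\rangle-\tfrac12\|y\|^2\big\}.
$$
Then $\nabla_u\psi=P$. Put $Q=\nabla_x\psi$ where it exists, and $\mathcal G=(P,Q)$.

One projection yields $\mathcal G$. For a fixed set, $Q=0$. Suppose instead that $Y(x)=\{y:c(y,x)\le0\}$, with $c$ smooth and convex in $y$, and let $\lambda$ be any Lagrange multiplier of the projection. The dual function with this $\lambda$ is differentiable in $x$ and touches $\psi(u,\cdot)$ from above. Hence $Q=-\nabla_xc(P,x)^\top\lambda$ wherever $Q$ exists. We therefore count an evaluation of $\mathcal G$ as one projection.

The next result turns a product with the transposed Jacobian into a directional derivative. For smooth problems, this use of symmetry goes back to Domke [15].

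**Lemma 4.** For almost every $x$, the map $Q(\cdot,x)$ is defined on all of $\mathcal U$ and is $L_Y$-Lipschitz. For almost every $(u,x)$ and all $v$,
$$
(\nabla_uP^\top v,\ \nabla_xP^\top v)=\nabla_u\mathcal G\,v. \tag{1}
$$

*Proof.* Integrating $\nabla_u\psi=P$ along a segment shows that $\psi(u,\cdot)-\psi(u',\cdot)$ is $L_Y\|u-u'\|$-Lipschitz. Also, $\psi=\langle u,P\rangle-\frac12\|P\|^2$ is locally Lipschitz. By Rademacher's theorem, almost every $x$ is a point of differentiability of $\psi(u,\cdot)$ for all $u$ in a countable dense set. The Lipschitz bound on differences extends differentiability at $x$ to every $u\in\mathcal U$ and gives the first claim.

Mixed distributional derivatives of $\psi$ commute. For Lipschitz maps they agree almost everywhere with the classical derivatives. This gives (1). ∎

**Algorithm 1: ITD with noise and finite differences**

*Input:* $\bar x\in X$, $y_0\in\bar Y$, an integer $T\ge1$, and $r,s,h>0$ with $r\le\delta$ and $s\sqrt n+hM<1$.

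1. Draw $x$ uniformly from the ball of radius $r$ about $\bar x$. Draw $\xi_1,\dots,\xi_T\in\mathbb R^n$ with independent coordinates of density $(1-|\cdot|)_+$.
2. For $t=1,\dots,T$, set $u_t=\mathcal T(y_{t-1},x)+s\xi_t$ and $y_t=P(u_t,x)$.
3. Set $v_T=\nabla_yf(y_T,x)$. For $t=T,\dots,1$, set
$$
(a_t,b_t)=\frac{\mathcal G(u_t+hv_t,x)-\mathcal G(u_t,x)}h,\qquad v_{t-1}=\nabla_y\mathcal T(y_{t-1},x)^\top a_t.
$$
4. Return $g=\nabla_xf(y_T,x)+\sum_{t=1}^T\big(b_t+\nabla_x\mathcal T(y_{t-1},x)^\top a_t\big)$.

No choice of $h$ makes these differences pointwise accurate for all convex sets. The next lemma shows that they are accurate on average.

**Lemma 5.** Let $H:\mathbb R^n\to\mathbb R$ be $\Lambda$-Lipschitz. Let $v$ be an $\ell'$-Lipschitz vector field with $\|v\|\le M$, and let $\pi\ge0$ be Lipschitz with compact support. Then
$$
\left|\int\pi\Big[\frac{H(u+hv(u))-H(u)}h-\langle\nabla H,v\rangle\Big]du\right|
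\le\frac{h\Lambda M}2\int\big(M\|\nabla\pi\|+(n+1)\ell'\pi\big)\,du.
$$

*Proof.* By mollification we may take $H$ smooth. Put $H_\tau(u)=H(u+\tau v(u))$. The chain rule gives, almost everywhere,
$$
|\partial_\tau H_\tau-\langle\nabla H_\tau,v\rangle|\le\tau\Lambda\ell'M.
$$
Since $|H_\tau-H|\le\tau\Lambda M$, integration by parts gives
$$
\Big|\int\pi\langle\nabla(H_\tau-H),v\rangle\Big|
=\Big|\int(H_\tau-H)\operatorname{div}(\pi v)\Big|
\le\tau\Lambda M\int\big(M\|\nabla\pi\|+n\ell'\pi\big).
$$
Integrate the first bound against $\pi$, add the second, and average over $\tau\in[0,h]$. ∎

As a function of the noise $\xi_t$, the direction $v_t$ can vary on the scale $h$, so Lemma 5 gives nothing in that variable. We use the iterates $u_1,\dots,u_T$ as the integration variables instead. Let $\Phi_r(\bar x)$ be the average of $\Phi$ over the ball in step 1, and put
$$
\eta_t=q^tD+\frac{s\sqrt n}{1-q}.
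$$

**Theorem 6.** Almost surely $\|g\|\le G$. Moreover,
$$
\|\mathbb Eg-\nabla\Phi_r(\bar x)\|\le\frac{mM\eta_T}r+nTh\Lambda M\Big(\frac{2M}s+\ell+\rho M\Big). \tag{2}
$$

*Proof.* Nonexpansiveness and Lemma 4 give $\|a_t\|\le\|v_t\|$ and $\|b_t\|\le L_Y\|v_t\|$. Thus $\|v_t\|\le Mq^{T-t}$, and $\|g\|\le G$.

Each pair $(u_t,x)$ has a density. Almost surely, $P$ is differentiable and (1) holds at all these pairs. For fixed noise, the Jacobians $U_t$ and $Z_t$ of $u_t$ and $y_t$ with respect to $x$ satisfy $Z_0=0$ and
$$
U_t=\nabla_y\mathcal T\,Z_{t-1}+\nabla_x\mathcal T,\qquad Z_t=\nabla_uP\,U_t+\nabla_xP.
$$
By induction, $\|Z_t\|\le\|U_t\|+L_Y\le\Lambda$.

Let $\hat g=\nabla_xf(y_T,x)+Z_T^\top v_T$. This is the exact gradient of $x\mapsto f(y_T,x)$. Contraction gives $\|y_t-y^*(x)\|\le\eta_t$, so this Lipschitz function is uniformly within $M\eta_T$ of $\Phi$. The divergence theorem on the ball yields
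$$
\|\mathbb E\hat g-\nabla\Phi_r(\bar x)\|\le mM\eta_T/r. \tag{3}
$$

Put $e_t=(a_t,b_t)-\nabla_u\mathcal G(u_t,x)v_t$. By (1),
$$
Z_t^\top v_t-Z_{t-1}^\top v_{t-1}=b_t+\nabla_x\mathcal T^\top a_t-[U_t^\top\ \ I]\,e_t. \tag{4}
$$
Summing over $t$ gives $g-\hat g=\sum_t[U_t^\top\ \ I]\,e_t$.

Fix $x$ outside a null set, and let $\pi_s$ be the density of $s\xi_t$. Then $\int\|\nabla\pi_s\|\le2n/s$. The joint density of the iterates is
$$
\pi(u_1,\dots,u_T)=\prod_{t=1}^T\pi_s\big(u_t-\mathcal T(y_{t-1},x)\big),\qquad y_t=P(u_t,x)\ \text{ for }t\ge1.
$$
It is Lipschitz and compactly supported. The variable $u_t$ enters at most two factors, each through a nonexpansive map. Therefore $\int\|\nabla_{u_t}\pi\|\le4n/s$.

Now fix all $u_j$ with $j\ne t$. The matrix $U_t$ depends only on earlier iterates, and $a_{t+1}$ depends only on later ones, so both are fixed. Hence $v_t$ depends on $u_t$ only through $\nabla_y\mathcal T(P(u_t,x),x)$, or through $\nabla_yf(P(u_T,x),x)$ if $t=T$. It is therefore $(\ell+\rho M)$-Lipschitz in $u_t$.

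For a fixed unit vector $\theta\in\mathbb R^m$, the function
$$
H(u)=\langle\theta,\ U_t^\top P(u,x)+Q(u,x)\rangle
$$
is $\Lambda$-Lipschitz on $\mathcal U$. Extend it to $\mathbb R^n$ with the same constant. Apply Lemma 5 in $u_t$, and integrate over the other variables. This gives
$$
\big|\mathbb E\langle\theta,[U_t^\top\ \ I]\,e_t\rangle\big|\le\frac{h\Lambda M}2\Big(\frac{4nM}s+(n+1)(\ell+\rho M)\Big).
$$
Summing over $t$ and adding (3) proves (2). ∎

## IV. Error Bounds and Rate Analysis

In this section we derive rates for $\Phi$, still under Assumptions 1–3. Let $u^*(x)=\mathcal T(y^*(x),x)$. We call (P) *smooth* if, for some $r_0>0$, the map $P$ has a Lipschitz Jacobian within distance $r_0$ of the graph of $u^*$. This is a local form of the Jacobian assumption in [1]. In that case the estimator is also accurate pathwise.

**Proposition 7.** If (P) is smooth, then $\nabla\Phi$ is Lipschitz, and almost surely
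$$
\|g-\nabla\Phi(\bar x)\|\le\vartheta:=C\,(Tq^{T-1}+s\sqrt n+h+r),
$$
where $C$ depends only on the problem constants.

*Proof.* By the implicit function theorem, $Z=\nabla y^*$ and $U=\nabla u^*$ exist and satisfy
$$
U=\nabla_y\mathcal T\,Z+\nabla_x\mathcal T,\qquad Z=\nabla_uP\,U+\nabla_xP
$$
at the solution. The coefficients are bounded and Lipschitz in $x$, and $\|\nabla_uP\,\nabla_y\mathcal T\|\le q$. So $Z$ and $\nabla\Phi$ are Lipschitz.

We have $\|u_t-u^*\|\le\eta_t$, and consequently
$$
\|(a_t,b_t)-\nabla_u\mathcal G(u^*,x)v_t\|\le C(\eta_t+h)\|v_t\|.
$$
If $\eta_t+hM<r_0$, this follows from smoothness and (1). Otherwise it follows from the Lipschitz bound on $\mathcal G(\cdot,x)$.

Thus (4) holds with $Z$ in place of both $Z_t$ and $Z_{t-1}$, and with its last term replaced by an error of size $O((\eta_{t-1}+h)q^{T-t})$. Sum over $t$, and use $\|v_0\|\le Mq^T$, $\|y_T-y^*\|\le\eta_T$ and $\|x-\bar x\|\le r$. ∎

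For the general case, let $\partial_\delta\Phi(x)$ be the closed convex hull of the gradients of $\Phi$ within distance $\delta$ of $x$. It is contained in Goldstein's subdifferential. Define
$$
\mathcal D(x)=\{d:\|d\|\le\delta/2,\ x+d\in X\},\qquad
\chi(x)=\min_{\gamma\in\partial_\delta\Phi(x)}\ \max_{d\in\mathcal D(x)}\frac{\langle-\gamma,d\rangle}{\delta/2}.
$$
If $X$ contains the ball of radius $\delta/2$ about $x$, then $\chi(x)=\operatorname{dist}(0,\partial_\delta\Phi(x))$.

Our outer loop is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [16], restricted so that it stays in $X$.

**Algorithm 2: Outer loop**

Choose $x_0\in X$ and set $r=\delta/2$. For $k=0,\dots,K-1$:

1. Set $d_1=0$.
2. For $j=1,\dots,J$, draw $\theta_j$ uniformly from $[0,1]$. Obtain $g_j$ from Algorithm 1 at the point $w_j=x_k+(d_1+\dots+d_{j-1}+\theta_jd_j)/J$. Set $d_{j+1}=\mathcal P_{\mathcal D(x_k)}\big(d_j-rg_j/(G\sqrt J)\big)$.
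3. Set $x_{k+1}=x_k+(d_1+\dots+d_J)/J$.

**Theorem 8.** Let Assumptions 1–3 hold.

(a) Let $\varepsilon\le G$, and choose
$$
K=\Big\lceil\frac{4(\Delta+G\delta)}{\delta\varepsilon}\Big\rceil,\quad
J=\Big\lceil\frac{64G^2}{\varepsilon^2}\Big\rceil,\quad
T=\Big\lceil\frac1{1-q}\log\Big(2+\frac{48mMD}{\delta\varepsilon}\Big)\Big\rceil,
$$
$$
s=\frac1{\sqrt n}\min\Big\{\frac14,\frac{(1-q)\delta\varepsilon}{48mM}\Big\},\qquad
h=\min\Big\{\frac1{4M},\frac{\varepsilon}{24nT\Lambda M(2M/s+\ell+\rho M)}\Big\}.
$$
For $k$ uniform in $\{0,\dots,K-1\}$, Algorithm 2 satisfies $\mathbb E\chi(x_k)\le\varepsilon$. The number of inner projections and of vector–Jacobian products with $F$ is
$$
O\!\left(\frac{G^2(\Delta+G\delta)}{(1-q)\,\delta\,\varepsilon^3}\,\log\Big(2+\frac{mMD}{\delta\varepsilon}\Big)\right).
$$

(b) Suppose that (P) is smooth, and let $L_\Phi>0$ be a Lipschitz constant of $\nabla\Phi$. Let $x_{k+1}=\mathcal P_X(x_k-g_k/(2L_\Phi))$, where $g_k$ comes from Algorithm 1 at $x_k$. Then, almost surely,
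$$
\min_{1\le k\le K}\operatorname{dist}^2\big(0,\nabla\Phi(x_k)+N_X(x_k)\big)\le\frac{18L_\Phi\Delta}K+11\vartheta^2.
$$

*Proof.* (a) With these parameters the right side of (2) is at most $\varepsilon/8$. All $w_j$ and $x_k$ lie in $X$ by convexity.

Fix $k$. Let $\bar g$ be the average of the $g_j$, and let $\gamma$ be the average of the $\nabla\Phi_r(w_j)$. Since $\|w_j-x_k\|\le r$, we have $\gamma\in\partial_\delta\Phi(x_k)$. Orthogonality of martingale differences gives
$$
\mathbb E\|\bar g-\gamma\|\le G/\sqrt J+\varepsilon/8.
$$
Expanding $\|d_{j+1}-d\|^2$ and telescoping gives $\sum_j\langle g_j,d_j-d\rangle\le rG\sqrt J$ for every $d\in\mathcal D(x_k)$. Because $\theta_j$ is uniform,
$$
\begin{aligned}
\mathbb E[\Phi_r(x_{k+1})-\Phi_r(x_k)]
&=\frac1J\sum_j\mathbb E\langle\nabla\Phi_r(w_j),d_j\rangle\\
&\le\mathbb E\min_{d\in\mathcal D(x_k)}\langle\bar g,d\rangle+\frac{rG}{\sqrt J}+\frac{r\varepsilon}8\\
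&\le-r\,\mathbb E\chi(x_k)+\frac{r\varepsilon}2.
\end{aligned}
$$
The total decrease of $\Phi_r$ is at most $\Delta+G\delta$. Averaging over $k$ proves the bound on $\chi$. Each of the $JK$ calls of Algorithm 1 uses $2T$ projections and $T$ products.

(b) Put $d=x_{k+1}-x_k$. The projection inequality gives $\langle g_k,d\rangle\le-2L_\Phi\|d\|^2$. With Proposition 7, this yields
$$
\Phi(x_{k+1})\le\Phi(x_k)-L_\Phi\|d\|^2+\vartheta^2/(2L_\Phi).
$$
Since $-g_k-2L_\Phi d\in N_X(x_{k+1})$, the distance at $x_{k+1}$ is at most $\vartheta+3L_\Phi\|d\|$. Square this bound and average over $k$. ∎

The inner dimension $n$ enters only through $s$ and $h$, which are inverse polynomial in the parameters. Part (b) is the rate of [1, Theorem 15], with the normal cone that is needed when $X$ is active.

## V. Optimal Rates without Monotonicity

In this section we keep the $O(1/K)$ rate on nonsmooth problems by measuring stationarity with multipliers. The set $Y(x)=\bar Y=Y$ is fixed, and $P=\mathcal P_Y$. Assumption 2 is optional. When it is not imposed, we put $\mu=0$ and $1/\mu=\infty$.

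**Definition 9.** A pair $(y,x)\in Y\times X$ is *$(\delta,\varepsilon)$-secant stationary* if there are $\lambda>0$, $\nu_X\in N_X(x)$, and pairs $(y_j,\nu_j)$ with $\nu_j\in N_Y(y_j)$ for $j=1,2$, such that
$$
\|(y_j,\nu_j)-(y,-F(y,x))\|\le\delta,
$$
and such that the multipliers $(p,w)=\lambda(y_1-y_2,\ \nu_1-\nu_2)$ satisfy
$$
\|\nabla f(y,x)+\nabla F(y,x)^\top p+(w,\nu_X)\|\le\varepsilon. \tag{5}
$$

Limits of such secants form the strict graphical derivative of $N_Y$. The definition makes sense for any closed convex $Y$. Next we relate it to C-stationarity [17] and to the implicit gradient.

**Proposition 10.** Let $(y,x)$ be $(\delta,\varepsilon)$-secant stationary.

(a) Let $Y=\mathbb R^n_+$. Then some point $(y',\nu')$ of the graph of $N_Y$, within $3\delta$ of $(y,-F)$, satisfies the C-stationarity sign conditions
$$
w_i=0\ \text{ if }y_i'>0,\qquad p_i=0\ \text{ if }\nu_i'<0,\qquad p_iw_i\ge0.
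$$
Conversely, multipliers that satisfy these conditions at a graph point at distance less than $\delta$ have the form required in Definition 9.

(b) Under Assumption 2, $\|y-y^*(x)\|\le3\delta/\mu$. Moreover, there is a convex combination $W$ of Clarke Jacobians of $P$, taken within $2\delta$ of $y-F$, with the following property. The implicit gradient equation $Z=W(Z-\nabla_yF\,Z-\nabla_xF)$ has a unique solution, and
$$
\operatorname{dist}\big(0,\nabla_xf+Z^\top\nabla_yf+N_X(x)\big)\le2\varepsilon/\mu.
$$

*Proof.* (a) In each coordinate the graph consists of two perpendicular rays. If the two witnesses lie on a common ray, copy the first witness. Otherwise use the origin. This moves the first witness by at most $2\delta$ and gives the sign conditions. For the converse, use positive and negative parts and take $(y'+p^\pm/\lambda,\ \nu'-w^\mp/\lambda)$ with $\lambda$ large.

(b) Strong monotonicity gives $\mu\|y_1-y^*\|\le\|F(y_1,x)+\nu_1\|\le2\delta$, which proves the first claim. We have $y_j=P(y_j+\nu_j)$. The mean value theorem for Lipschitz maps [18, Proposition 2.6.5] gives $p=W(p+w)$, with $W$ in the convex hull of the Clarke Jacobians along the segment. This $W$ is symmetric, and $0\preceq W\preceq I$.

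If $d=W(d-\nabla_yF\,d-c)$, then $\langle d,-\nabla_yF\,d-c\rangle\ge0$, so $\mu\|d\|\le\|c\|$. Thus $Z$ exists, is unique, and satisfies $\|Z\|\le1/\mu$. Symmetry of $W$ gives $Z^\top(\nabla_yF^\top p+w)=-\nabla_xF^\top p$. Now multiply the vector in (5) by $[Z^\top\ \ I]$. ∎

We penalize the VI by Fukushima's regularized gap function [19]:
$$
\phi(y,x)=\max_{z\in Y}\big\{\langle F(y,x),y-z\rangle-\tfrac12\|y-z\|^2\big\},\qquad \Psi=f+\lambda\phi.
$$
The parameters are
$$
\kappa_\delta=\min\Big\{\frac1\mu,\frac{\Delta}{M\delta}\Big\},\qquad
\lambda=\frac{64\kappa_\delta M}\delta,\qquad L=\ell+\rho^2\Delta+6\lambda.
$$
The starting point $\zeta_0=(y_0,x_0)\in Y\times X$ must solve the VI approximately:
$$
\operatorname{dist}\big(0,F(\zeta_0)+N_Y(y_0)\big)\le\delta/8. \tag{6}
$$

**Theorem 11.** Let Assumption 1 and (6) hold, with $\varepsilon\le M$ and $\delta\le\Delta/M$. Iterate
$$
\zeta_{k+1}=\mathcal P_{Y\times X}\big(\zeta_k-\nabla\Psi(\zeta_k)/L\big).
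$$
If $\varepsilon^2\ge12L\Delta/K$, then the endpoint of the shortest of the first $K$ steps is $(\delta,\varepsilon)$-secant stationary. Each step uses two projections onto $Y$, so the total number is
$$
O\!\left(\frac{\Delta}{\varepsilon^2}\Big(\ell+\rho^2\Delta+\frac{\kappa_\delta M}\delta\Big)\right).
$$

*Proof.* Put $z=P(y-F)$ and $\nu=y-F-z\in N_Y(z)$. Then
$$
\phi\ge\tfrac12\|y-z\|^2,\qquad\nabla\phi=\nabla F^\top(y-z)-(\nu,0).
$$
As functions of $\zeta=(y,x)$, the vector $\nu$ is 2-Lipschitz and $y-z$ is 3-Lipschitz. With $y-z$ evaluated at $\zeta$, it follows that
$$
\|\nabla\Psi(\zeta')-\nabla\Psi(\zeta)\|\le\big(\ell+5\lambda+\lambda\rho\|y-z\|\big)\|\zeta'-\zeta\|. \tag{7}
$$

By (6), $\phi(\zeta_0)\le\delta^2/128$, so $\lambda\phi(\zeta_0)\le\Delta/2$. Whenever $\Psi(\zeta)\le\Psi(\zeta_0)$, we therefore have $\lambda\|y-z\|^2\le3\Delta$. The constant in (7) is then at most $L$, because $\rho\sqrt{3\lambda\Delta}\le\lambda+\rho^2\Delta$. By induction, each step decreases $\Psi$ by at least $\frac L2\|\zeta_{k+1}-\zeta_k\|^2$.

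The shortest step thus has squared length at most $3\Delta/(LK)$. At its endpoint $(y,x)$, the projection supplies a normal $(\nu_Y,\nu_X)$ with
$$
\|\nabla\Psi(y,x)+(\nu_Y,\nu_X)\|\le2L\sqrt{3\Delta/(LK)}\le\varepsilon.
$$
Take the witnesses $(y,\nu_Y/\lambda)$ and $(z,\nu)$. Then $p=\lambda(y-z)$ and $w=\nu_Y-\lambda\nu$, and the last display is exactly (5).

It remains to locate the witnesses. If $\kappa_\delta=\Delta/(M\delta)$, then $\|y-z\|\le\sqrt{3\Delta/\lambda}\le\delta/4$. If $\kappa_\delta=1/\mu$, take the inner product of the $y$-part of (5) with $p$. Monotonicity of $N_Y$ gives $\langle p,w\rangle\ge0$. Hence $\mu\|p\|\le2M$, and again $\|y-z\|\le\delta/4$.

The second witness is at distance $\sqrt2\|y-z\|\le\delta$ from $(y,-F)$. Since $\|w\|\le2M+\|p\|$, the first is at distance
$$
\|w/\lambda+y-z\|\le2M/\lambda+2\|y-z\|\le\delta.\qquad∎
$$

Next we show that this bound cannot be improved. The chain links below, and the use of random rotations, come from Carmon, Duchi, Hinder and Sidford [20]. One long chain would have too large a gradient to be placed in the boundary of our convex set. We therefore split it into stages. A bounded function $A$ holds the current stage, and a slowly varying function $B$ records the finished ones.

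**Lemma 12.** Let $S\le n_0$ be positive integers, and let $N=n_0S$. There are smooth functions $A,B:\mathbb R^N\to\mathbb R$, vanishing at $0$, such that the following hold with a universal constant $C$.

(a) $|A|\le Cn_0$, $|B|\le Cn_0S$, $\|\nabla A\|+\|\nabla B\|\le C\sqrt{n_0}$, $\|\nabla^2A\|\le C$ and $\|\nabla^2B\|\le C/n_0$.

(b) $|\partial_lA(\omega)|\le C$ and $|\partial_lB(\omega)|\le C|\omega_l|/n_0$. Both derivatives vanish when $|\omega_l|\ge4n_0$.

(c) If $|\omega_i|<1/2$ for all $i\ge l$, then setting $\omega_{l+1},\dots,\omega_N$ to zero changes neither $A$ nor $B$.

(d) If $|\omega_N|\le n_0$ and $\theta\in[1/4,1]$, then $\|\nabla B(\omega)+\theta\nabla A(\omega)\|\ge1/4$.

*Proof.* Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$
\bar\alpha(v)=\int_{-\infty}^v\Big(1-\alpha\big(\tfrac{|u|}2\big)\Big)du,\qquad
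\Theta_k(v)=\int_0^v\alpha(|u|)\Big(1-\alpha\big(\tfrac{|u|}{4k}\big)\Big)du.
$$
Then $\bar\alpha'=1$ on $[-1,1]$, and $\Theta_k'(v)=1$ for $1\le|v|\le2k$. For $v\in\mathbb R^{n_0}$ define
$$
E(v)=\bar\alpha(v_1)-\bar\alpha(0)+\sum_{l=2}^{n_0}\big[\alpha(v_{l-1})\bar\alpha(v_l)-\alpha(-v_{l-1})\bar\alpha(-v_l)\big]+\Theta_{n_0}(v_{n_0}).
$$
Every term is nondecreasing in every coordinate. We have $|E|\le Cn_0$, the partial derivatives are bounded, and the Hessian is tridiagonal with bounded entries.

Split $\omega$ into consecutive blocks $v^1,\dots,v^S$, and let $b_j$ be the last coordinate of $v^j$. Put $\gamma_0=1$ and $\gamma_j=\alpha(|b_j|/(2n_0))$. Define
$$
A=\sum_{j=1}^S\gamma_{j-1}\prod_{i=j}^S(1-\gamma_i)\,E(v^j),\qquad
B=C_0n_0\sum_{j=1}^S\Theta_1(b_j/n_0).
$$

The expression for $A$ is multilinear in $(\gamma_1,\dots,\gamma_S)\in[0,1]^S$. At each vertex it equals zero or a single $E(v^j)$. For fixed $\gamma$ it therefore obeys the bounds for $E$, and each differentiation in a $\gamma_j$ at most doubles those bounds. The first two derivatives of $\gamma_j$ are $O(1/n_0)$ and $O(1/n_0^2)$. The chain rule gives
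$$
|\partial_lA|\le C,\qquad\|\nabla A\|\le C(\sqrt{n_0}+\sqrt S),\qquad\|\nabla^2A\|\le C\big(1+\sqrt{S/n_0}+S/n_0\big).
$$
Choose a universal $C_0\ge1+\sup|\partial_lA|$. The remaining claims in (a) and (b) follow directly from the formulas.

For (c), let $l$ lie in block $j$. Then $\gamma_i=0$ and $\Theta_1(b_i/n_0)=0$ for $i\ge j$, so later blocks contribute nothing. Within block $j$, every term that involves a coordinate after $l$ vanishes.

For (d), suppose first that $n_0\le|b_j|\le2n_0$ for some $j$. Then the derivative of $B+\theta A$ in $b_j$ is at least 1.

Otherwise every $\gamma_j$ is locally constant, with value $0$ or $1$, and $\gamma_S=0$. Let $j-1$ be the last index with $\gamma_{j-1}=1$. Locally $A=E(v^j)$, and $|b_j|<n_0$. If $v^j$ has a coordinate of modulus less than 1, the first such coordinate has $\partial_lE\ge1$. If it has none, the term $\Theta_{n_0}$ gives $\partial_{n_0}E\ge1$. Since $B$ is nondecreasing in every coordinate, (d) follows. ∎

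**Theorem 13.** There is a universal $c>0$ with the following property. Suppose that
$$
0\le\mu\le\tfrac12,\qquad\varepsilon\le cM,\qquad\delta\le c\Delta/M,\qquad\mu\varepsilon^2\Delta\le cM^3\delta.
$$
In sufficiently high dimension, consider any randomized algorithm that makes at most
$$
c\,\frac{\kappa_\delta M\Delta}{\delta\,\varepsilon^2}
$$
projections onto $Y$. There is an instance satisfying Assumption 1 and (6) on which its output is $(\delta,\varepsilon)$-secant stationary with probability at most $1/2$.

In this instance $X$ is a ball, $f$ is linear, and $F$ is affine with $\nabla_yF=\mu I$. The algorithm may know $X$, $f$ and $F$, and it may also receive any derivatives of $P$ that exist at its queries.

*Proof.* By scaling $f$, assume $M=1$. Below, $C$ denotes universal constants. We choose a universal $c_1$ so that every product $Cc_1$ that occurs is at most $1/8$. We then choose $c$ small in terms of $c_1$.

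*Step 1: the instance.* Set
$$
\bar\mu=\max\Big\{\mu,\frac{40\delta}\Delta\Big\},\quad\bar\varepsilon=1000\varepsilon,\quad d=8\delta,\quad
\sigma=\frac{\bar\mu\bar\varepsilon d}{c_1},\quad
n_0=\Big\lfloor\frac{c_1^2}{\bar\mu\bar\varepsilon^2}\Big\rfloor,\quad S=\Big\lfloor\frac\Delta d\Big\rfloor.
$$
For small $c$, the hypotheses give
$$
\bar\mu\le\tfrac12,\qquad1\le S\le\Delta/d\le n_0,\qquad1+\delta/\sigma\le n_0. \tag{8}
$$
Also, $N=n_0S$ exceeds the query budget.

Let $U_1,U_2,U_3\in\mathbb R^{m\times N}$ have jointly orthonormal columns. For $a\in\mathbb R^m$ put $\omega^i=U_i^\top a/\sigma$. For $|t|\le\Delta/2$ define
$$
\Gamma(a,t)=\tfrac12\|a\|^2+\tfrac12\bar\mu t^2+\bar\mu\bar\varepsilon\sigma\sum_{i=1}^3\Big[tB(\omega^i)+d\sin\Big(\frac td+\frac{2\pi i}3\Big)A(\omega^i)\Big].
$$
Subscripts on $\Gamma$ denote derivatives. In particular,
$$
\Gamma_{at}=\bar\mu\bar\varepsilon\sum_{i=1}^3U_i\Big[\nabla B(\omega^i)+\cos\Big(\frac td+\frac{2\pi i}3\Big)\nabla A(\omega^i)\Big]. \tag{9}
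$$
By Lemma 12(a) and (8), each of the four quantities
$$
\|\Gamma_{aa}-I\|,\qquad\frac{\|\Gamma_{at}\|}{\sqrt{\bar\mu}},\qquad\frac{|\Gamma_{tt}-\bar\mu|}{\bar\mu},\qquad\frac{|\Gamma_t-\bar\mu t|}{\bar\mu\Delta} \tag{10}
$$
is at most $Cc_1\le1/8$. Hence $\nabla^2\Gamma\succeq\frac{\bar\mu}2I$.

Take $R$ large, and then $\Omega\ge R$ large. With $y=(a,t,\tau)$, let
$$
Y=\{y:|t|\le\Delta/2,\ \Gamma(a,t)\le\Omega\tau,\ \tau\le1\},\qquad X=\{x:\|x\|\le R\},
$$
$$
f=t,\qquad F=\mu y+(-x/2,\,0,\,\Omega).
$$
The set $Y$ is compact and convex, with Slater point $(0,0,1/2)$. Assumption 1 holds with $\ell=\rho=0$. At $\zeta_0=0$, the normal $(\nabla\Gamma(0),-\Omega)$ leaves a residual of at most $C\bar\mu\bar\varepsilon d\sqrt{n_0}\le Cc_1\delta$. This proves (6).

*Step 2: no pair with $|\omega_N^i|\le1$ for all $i$ is secant stationary.* In this step, $O(1)$ depends only on $\mu,\delta,\varepsilon,\Delta$. The symbol $o(1)$ tends to zero as $\Omega\to\infty$ with $R$ fixed. Both are uniform in $m$ and in the $U_i$.

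Suppose that such a pair has witnesses $(y_j,\nu_j)$, with $y_j=(a_j,t_j,\tau_j)$. Then $\|F(y_j,x)+\nu_j\|\le2\delta$. Write
$$
\nu_j=\beta_j(\nabla\Gamma(a_j,t_j),-\Omega)+(0,\beta_j',\beta_j''),
$$
where $\beta_j'$ and $\beta_j''\ge0$ come from the bounds on $t$ and $\tau$.

For large $\Omega$, the $\tau$-component of the residual gives $\beta_j\ge1/2$, so $\Gamma(a_j,t_j)=\Omega\tau_j$. Since $\Gamma_a=a+O(1)$, the $a$-component gives $\|a_j\|\le R+O(1)$. Hence $\tau_j=o(1)$ and $\beta_j''=0$. It follows that
$$
\beta_j=1+O(1/\Omega),\qquad a_j=\frac x{2+2\mu}+O(1). \tag{11}
$$
If $|t_j|=\Delta/2$, then by (10) the $t$-component would have modulus at least $3\bar\mu\Delta/16>2\delta$. So $\beta_j'=0$.

Let $H$ be the average of $\nabla^2\Gamma$ over the segment joining the points $(a_j,t_j)$, and put $p'=(p_a,p_t)$. We have $p_\tau=o(1)\|p'\|$. The $\tau$-component of (5) gives $\lambda|\beta_1-\beta_2|\le(\varepsilon+|p_\tau|)/\Omega$. Therefore
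$$
(w_a,w_t)=Hp'+o(1)(1+\|p'\|).
$$
Since $H\succeq\frac{\bar\mu}2I$, inequality (5) yields $p'=O(1)$. For large $\Omega$ it then yields
$$
\|(0,1)+(\mu I+H)p'\|\le2\varepsilon,\qquad\|p_a-2\nu_X\|\le2\varepsilon. \tag{12}
$$

We claim that $\|p_a\|\le16\varepsilon$. This is clear if $\nu_X=0$. Otherwise $\|x\|=R$, and $\nu_X$ is a positive multiple of $x$. Lemma 12(b) and (9) give $\langle a,\Gamma_{at}\rangle=O(1)$. By (11), $\langle x/R,H_{at}\rangle=O(1/R)$. Take the inner product of the $a$-component of the first vector in (12) with $x/R$. As $\frac12I\preceq\mu I+H_{aa}\preceq2I$, we obtain $\|\nu_X\|\le7\varepsilon$ for large $R$. The claim follows.

The $t$-component of (12) now gives $|p_t|\ge1/(3\bar\mu)$. The $a$-component gives $\|H_{at}\|\,|p_t|\le34\varepsilon$. Therefore
$$
\|H_{at}\|\le102\bar\mu\varepsilon,\qquad
\|a_1-a_2\|=|t_1-t_2|\frac{\|p_a\|}{|p_t|}\le96\bar\mu\varepsilon\delta\le c_1\sigma. \tag{13}
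$$

One of the three cosines in (9), say the $i$-th, is at least $1/2$ at $t_1$. It stays at least $1/4$ on the segment, because $|t_1-t_2|\le d/4$. By (13), $\nabla A(\omega^i)$ and $\nabla B(\omega^i)$ together vary by at most $Cc_1\le1/8$ on the segment. By (8), $|\omega_N^i|\le n_0$ at $a_1$. Lemma 12(d) now gives
$$
\|H_{at}\|\ge\bar\mu\bar\varepsilon\big(\tfrac14-\tfrac18\big)=125\bar\mu\varepsilon,
$$
which contradicts (13).

*Step 3: a projection reveals at most one new column of each $U_i$.* Draw the $3N$ orthonormal columns uniformly at random. Define $\Gamma^l$ and $Y^l$ by setting the arguments of $A$ and $B$ after the $l$-th to zero. The bounds (10) still hold. On $Y$ and on each $Y^l$, the corresponding quantity $\|a\|+\|\Gamma_a-a\|$ is bounded by a number $D'$ that does not depend on $m$ or on the columns. Put $\eta=\sigma/(8D')$.

Run the algorithm with its $l$-th query $z$ answered by the projection onto $Y^l$. This query depends only on the random seed and on the columns with index less than $l$. Given these, each remaining column $u$ is uniform on the unit sphere of a subspace of dimension at least $m-3N$. By Markov's inequality,
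$$
|\langle u,z_a\rangle|\le\eta\|z_a\| \tag{14}
$$
fails with probability at most $1/(\eta^2(m-3N))$. There are fewer than $N$ queries, so the same bound applies to the output and the columns of index $N$. For large $m$, all these events hold together with probability at least $1/2$.

Assume that they hold. The answer to the $l$-th query satisfies
$$
(1+\beta)a=z_a-\beta(\Gamma_a^l-a)
$$
for some multiplier $\beta\ge0$. In particular, $\|z_a\|/(1+\beta)\le D'$. For $j\ge l$, inequality (14), Lemma 12(b) and (8) give
$$
|\omega_j^i|\le\frac{\eta D'}\sigma+Cc_1\big(1+|\omega_j^i|\big),
$$
and hence $|\omega_j^i|<1/2$.

By Lemma 12(c), the sets $Y$ and $Y^l$ coincide near this answer. Both are convex, so their projections coincide near $z$. The run is therefore identical to the run on $Y$. If its output lies in $Y$, then (14) gives $|\omega_N^i|\le1$ for all $i$, and Step 2 shows that the output is not secant stationary. Averaging over the columns yields one fixed instance with the stated property. ∎

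In this parameter range, Theorems 11 and 13 show that the number of projections needed for affine data is
$$
\Theta\!\left(\frac{M\Delta}{\delta\,\varepsilon^2}\,\min\Big\{\frac1\mu,\frac{\Delta}{M\delta}\Big\}\right).
$$
The last hypothesis of Theorem 13 is vacuous when $\mu=0$.

## VI. Conclusion

Nonasymptotic rates for VI-constrained optimization need neither a smooth projection nor its derivatives. For strongly monotone VIs, ITD with noise and finite differences reaches Goldstein stationarity of the true objective with only a logarithmic dependence on dimension. It also recovers the rate of Kaushik and Jin on smooth problems. On a fixed set, the $O(1/K)$ rate holds without monotonicity for secant stationarity, and the resulting projection count is optimal.

We do not claim that the bound in Theorem 8(a) is optimal. The lower bound concerns Definition 9, which is a C-type condition and does not imply M- or B-stationarity.
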